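# Deterministic Sensing at Exponentially Growing Intervals in Noisy Stationary Restless Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sensing policy can keep its regret logarithmic by revisiting inferior bands at exponentially growing intervals. Preassigned times of this kind give divergent sample means on some stationary channels, even mixing ones with positive entropy. We show when deterministic feedback removes this obstruction. Rewards lie in a known finite set. A stationary bandit is called noisy if, with positive probability, the past determines the next reward of none of the bands. The main result is a derandomization theorem. Suppose that a randomized policy has a high-probability guarantee on every fixed reward sequence, even when its first few coins are chosen arbitrarily. Then one deterministic policy eventually meets the guarantee, almost surely, on every noisy stationary ergodic bandit. For this class we obtain a deterministic policy with exponentially growing sensing intervals, consistent sample means and almost surely logarithmic weak regret. We also treat a single band of positive entropy with no other observations. If the band is mixing, the intervals can grow arbitrarily fast. If it is only ergodic, the ratio of consecutive sensing times can tend to one arbitrarily slowly, but cannot be bounded away from one. The policies use tables whose existence is proved by the probabilistic method.

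## I. INTRODUCTION

A secondary user in a cognitive radio network must find a good frequency band while listening to one band at a time. The bands evolve whether or not they are sensed, so the user faces a restless multi-armed bandit. Performance is commonly measured by the weak regret, which compares a policy with staying on the band of highest stationary mean.

Oksanen, Koivunen and Poor [1] proposed a deterministic policy with the index $\bar x_n+\sqrt{\ln(t/\tau_n)}$. Here $\bar x_n$ is the sample mean of band $n$ and $\tau_n$ is its latest sensing time. If the sample means are accurate, a band with gap $\Delta_n$ is revisited once time has grown by the factor $e^{\Delta_n^2}$. The regret is then about $\sum_{\Delta_n>0}\ln t/\Delta_n$. The design therefore rests on one question: do such rare samples, taken at times decided by earlier observations, reveal the mean of a channel with memory?

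The rewards in [1] are independent or finite-state Markovian. Beyond such models, ergodic theory suggests a negative answer. For every preassigned sequence of times whose ratios are bounded away from one, there is a binary channel on which the sample mean has upper limit 1 and lower limit 0 almost surely [3]. The channel can be mixing and have positive entropy. Private randomization avoids this failure. Freezing the random times in advance does not, because the result is again a preassigned sequence.

In this paper we show that the channel's own unpredictability can replace private randomization, even when the channel law is chosen with full knowledge of the policy. For rewards in a known finite set we prove the following.

1. One deterministic policy inherits, almost surely and on all noisy stationary ergodic bandits, any guarantee of a randomized policy that satisfies the stability condition (3) below (Theorem 1).
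2. On this class, a deterministic variant of the policy of [1] has consistent sample means and exponentially growing intervals. Its regret is almost surely at most $(1+o(1))\sum_{\Delta_n>0}\ln t/\Delta_n$ (Theorem 2).
3. For a single mixing band of positive entropy, the ergodic theorem holds along arbitrarily sparse times computed from the samples themselves. For ergodic bands of positive entropy it holds with ratios at least $1+\delta_k$, for any $\delta_k\to0$ (Theorem 3).
4. A constant $\delta_k$ is impossible in the last statement, and Theorems 1 and 2 fail if one band is allowed to be constant (Theorem 4).

Section II reviews earlier work and Section III gives the model. Sections IV and V present and analyze the policy. Section VI treats a single band, Section VII gives the counterexamples, and Section VIII concludes.

## II. RELATED WORK

Recency-based exploration was developed further in [2]. Logarithmic weak regret for restless Markov bands is obtained in [4] with regenerative cycles and in [5] with long exploration epochs. The results of [6] and [7] cover more general dependence under quantitative mixing assumptions. These papers bound expected regret. Our logarithmic bound is almost sure and uses no mixing assumption.

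For preassigned times, Bourgain [8] constructed very sparse random sequences along which the pointwise ergodic theorem holds. In [9] such a sequence is given with ratios at least $\exp((\ln k)^{-1-\epsilon})$. In [10] the negative result of [3] is extended to ratios at least $1+(\ln\ln k)^{-1+\epsilon}$. Both negative results hold in every aperiodic system, including a Bernoulli shift, whose nonconstant factors are mixing and have positive entropy. Hence both parts of Theorem 3 are false without feedback. Recent work on preassigned sequences includes [11].

Suitable long bursts of consecutive samples also avoid divergence [12]. Thus the point of Theorem 2 is not the order of the regret alone. It is that a deterministic policy attains it with isolated, exponentially spaced samples.

Several ideas are borrowed. Computing an algorithm's coins from its own input appears in [13] and [14]. Lemma 2 is an elementary form of the link between entropy and recurrence times [15]. Lemma 3 uses the random sparsification of [8], and the table in Section VI-B is the standard random construction of a sampler [16]. The difficulty specific to our problem is that the observations supplying the coins may depend arbitrarily on the rewards that the coins will be used to sample.

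## III. PROBLEM FORMULATION

### A. System Model

There are $N\ge2$ bands, with rewards in a known finite set $\mathcal R\subset[0,1]$. The process $x(t)=(x_1(t),\dots,x_N(t))$, $t\in\mathbb Z$, is stationary and is not affected by sensing. In slot $t\ge1$ the user senses band $a_t$ and observes only $o_t=x_{a_t}(t)$.

A *randomized policy* chooses $a_t$ as a Borel function of $o_1,\dots,o_{t-1}$ and of *coins* $r_1,\dots,r_t$. The coins are uniform on $[0,1]$, and are independent of each other and of $x$. A *deterministic policy* uses no coins.

The predictability of slot $t$ is

$$\rho(t)=\max_{n}\max_{c\in\mathcal R}\mathrm P\{x_n(t)=c\mid x(s),\ s<t\}.\tag{1}$$

The process is *noisy* if $\mathrm P\{\rho(1)<1\}>0$. For independent bands this says exactly that every band has positive entropy rate.

### B. Objective

Let $\mu_n=\mathrm E[x_n(1)]$ and $\Delta_n=\max_m\mu_m-\mu_n$. Let $T_n(t)$ count the sensings of band $n$ up to slot $t$, and put

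$$R(t)=\sum_n\Delta_nT_n(t).$$

The expectation of $R(t)$ is the weak regret used in [1]. We study $R(t)$ and the sample means almost surely.

### C. Scope of the System Model

The class of noisy ergodic processes contains the usual model of independent irreducible aperiodic Markov bands with nonconstant rewards. It also allows hidden states, long-range dependence, periodic components and dependence between bands. No bound on the noise is given to the user. The policy is fixed first, and the law of $x$ may depend on it.

## IV. THE PROPOSED POLICY

A *table* is a map $H$ from finite strings over $\mathcal R$ to $[0,1]$. It turns a randomized policy into a deterministic one through

$$r_t=H(o_1,\dots,o_{t-1}).\tag{2}$$

"Almost every table" refers to independent uniform entries.

**Theorem 1.** *Fix a randomized policy and Borel failure events $F_1,F_2,\dots$, where $F_t$ is determined by $x(1),\dots,x(t)$ and $r_1,\dots,r_t$. Suppose that for all sufficiently large $T$,*

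$$\mathrm P\{F_t\text{ occurs for some }t\ge T\}\le\frac1{\ln T}\tag{3}$$

*for every fixed reward sequence and all fixed values of the first $\lceil\ln^3T\rceil$ coins. Then almost every table has the following property. Under (2), on every noisy stationary ergodic process, almost surely only finitely many $F_t$ occur.*

For one process chosen before the table, this would follow from Fubini's theorem. The content of Theorem 1 is that one table serves all the processes.

We apply it to the following policy, which has parameters $\gamma\in(0,1]$ and $\epsilon\in(0,1)$. Certain slots are booked as *probes*. The mean of the probes of band $n$ so far is $\bar x_n$, taken to be zero before the first probe.

1. Book the first probe of band $n$ in slot $z_{n,1}=n$.
2. After the $k$th probe of band $n$, in slot $z=z_{n,k}$, set
$$g_{n,k}=\max\{\gamma,(\max_m\bar x_m-\bar x_n)^2\},\qquad U_{n,k}=1-\epsilon+2\epsilon r_z.$$
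Book the next probe $z_{n,k+1}$ in the first free slot not earlier than $z\exp(g_{n,k}U_{n,k})$.
3. In every unbooked slot, sense the band with the largest $\bar x_n$, breaking ties by band number.

Apart from the floor $\gamma$ and the factor $U_{n,k}$, step 2 waits until the bonus $\sqrt{\ln(t/z)}$ of [1] equals the estimated gap.

**Theorem 2.** *Let $g_n=\max\{\gamma,\Delta_n^2\}$. For almost every table, the deterministic version of this policy satisfies the following almost surely on every noisy stationary ergodic process.*

*(a) Every $\bar x_n$ converges to $\mu_n$, and each suboptimal band is eventually sensed only at its probes.*

*(b) All limit points of $\ln(z_{n,k+1}/z_{n,k})$ lie in $[(1-\epsilon)g_n,(1+\epsilon)g_n]$.*

*(c) The regret satisfies*

$$\lim_{t\to\infty}\frac{R(t)}{\ln t}=\sum_n\frac{\Delta_n}{g_n}\le\sum_{n:\Delta_n>0}\frac1{\Delta_n}.$$

When all nonzero gaps are at least $\sqrt\gamma$, the limit is the constant predicted in [1, eq. (13)].

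## V. REGRET ANALYSIS

### A. Intuitive Sketch

An arbitrary reward sequence can defeat a deterministic policy by spending all its freedom on one run. A stationary process does not know when the run starts, so it must defeat many starting times at once. The runs of length $T$ from $T$ consecutive starts all read one word of length $2T$. The environment therefore has only a bounded number of bits to spend on each run.

Noise soon makes the observations of these runs different. From then on they use disjoint parts of the table and behave like independent randomized runs. A bounded number of bits per run cannot force many of them into an unlikely event.

### B. Removing the Coins

Fix a randomized policy and integers $1\le s\le T$. The *run from start $u$* applies the policy, with (2), to $x(u+1),x(u+2),\dots$. Its *signature* is the string of its first $s$ observations. Start $u$ is *fresh* if its signature differs from those of $u-1,\dots,u-T$. Put

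$$C=2N\log_2|\mathcal R|+3.$$

**Lemma 1.** *Let $Z\ge0$ be a Borel function of the first $T$ reward vectors and coins. Suppose that $\mathrm E[2^Z]\le2$ for every fixed reward sequence and all fixed values of $r_1,\dots,r_s$. Then, outside a set of tables of probability at most $2^{-T}$, every stationary process satisfies, under (2),*

$$\mathrm E\big[Z\,\mathbf 1\{\text{start }0\text{ is fresh}\}\big]\le C.\tag{4}$$

*Proof:* Condition on the entries of $H$ at strings of length less than $s$. Fix a word of $2T$ reward vectors. The first $s$ coins and the signatures of the runs from $0,\dots,T-1$ on this word are then determined. Let $Z_u$ be the value of $Z$ in the run from $u$.

After slot $s$, a run reads $H$ only at strings that begin with its signature, and it reads a new string in each slot. Its later coins are therefore independent and uniform. Runs with different signatures read disjoint sets of entries, so they are independent. For any $A\subset\{0,\dots,T-1\}$ with distinct signatures this gives

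$$\mathrm E\big[2^{\sum_{u\in A}Z_u}\big]\le2^T.$$

By Markov's inequality, $\sum_{u\in A}Z_u>CT$ has probability at most $2^{T-CT}$. There are $|\mathcal R|^{2NT}$ words and at most $2^T$ sets $A$. Hence, except with probability $2^{-T}$, the sum is at most $CT$ for all words and all such sets.

Fix a table with this property and any stationary process. The fresh starts in $\{0,\dots,T-1\}$ have distinct signatures. On every sample path, therefore,

$$\sum_{u=0}^{T-1}Z_u\mathbf 1\{u\text{ is fresh}\}\le CT.$$

By stationarity the terms have equal expectations, which proves (4). ∎

For $\eta>0$ let $w(t)=\mathbf 1\{\rho(t)\le e^{-\eta}\}$.

**Lemma 2.** *For every table, every stationary process and every $m\ge0$,*

$$\mathrm P\Big\{\text{start }0\text{ is not fresh},\ \sum_{t=1}^sw(t)\ge m\Big\}\le Te^{-\eta m}.$$

*Proof:* Fix $1\le d\le T$. If starts $0$ and $-d$ have the same signature, they use the same coins and actions in their first $s$ slots. Thus $x_{a_t}(t)=x_{a_t}(t-d)$ for $1\le t\le s$, where $a_t$ is the action of the run from $0$.

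The quantities $a_t$, $x(t-d)$ and $w(t)$ are determined by the rewards before slot $t$. By (1), the partial products of

$$\prod_{t=1}^se^{\eta w(t)}\mathbf 1\{x_{a_t}(t)=x_{a_t}(t-d)\}$$

form a supermartingale, so the product has mean at most one. Apply Markov's inequality and sum over $d$. ∎

*Proof of Theorem 1:* Put $T_i=\lceil\exp(2^{2^i})\rceil$ and $s_i=\lceil\ln^3T_i\rceil$. Let $E_i$ be the event that $F_t$ occurs for some $t\in[T_i,T_{i+1}]$. For large $i$, condition (3) bounds its probability by $2^{-2^i}$, whatever the rewards and the first $s_i$ coins. So Lemma 1 applies to $Z=2^i\mathbf 1_{E_i}$ with $(s,T)=(s_i,T_{i+1})$.

Since $\sum_i2^{-T_{i+1}}<\infty$, almost every table satisfies the conclusion of Lemma 1 for all large $i$. Fix such a table. This choice involves no reward process.

Now let $x$ be noisy, stationary and ergodic. Let $A_i$ be the event that start $0$ is fresh for $(s_i,T_{i+1})$. By (4), $\mathrm P(E_i\cap A_i)\le C2^{-i}$ for large $i$. By the Borel–Cantelli lemma, $E_i\cap A_i$ occurs only finitely often.

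Choose $\eta>0$ with $\kappa=\mathrm E[w(1)]>0$. By Birkhoff's theorem, almost surely $\sum_{t=1}^{s_i}w(t)\ge\kappa s_i/2$ for all large $i$. Since $\ln T_{i+1}\le\ln^2T_i+1$,

$$\sum_iT_{i+1}e^{-\eta\kappa s_i/2}<\infty.$$

Lemma 2 and the Borel–Cantelli lemma show that $A_i$ holds for all large $i$. Hence only finitely many $E_i$ occur. ∎

The two lemmas also give bounds in expectation, without ergodicity.

**Corollary 1.** *There is a constant $K=K(N,|\mathcal R|)$ such that for every horizon $T$ some deterministic policy satisfies*

$$\mathrm E\Big[\max_n\sum_{t=1}^Tx_n(t)-\sum_{t=1}^To_t\Big]\le K\sqrt T+T^2e^{-\eta\sqrt T}$$

*for every $\eta>0$ and every stationary process with $\rho(1)\le e^{-\eta}$ almost surely.*

*Proof:* We may assume that $T$ is large. Sense band 1 for $s=\lceil\sqrt T\rceil$ slots, and run Exp3.P in the remaining $M=T-s$ slots. By [17, Theorem 3.2], it can be tuned so that, on every fixed sequence and for every $y>0$, its regret $Q$ satisfies

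$$\mathrm P\big\{Q>5.15\sqrt{MN\ln N}+y\sqrt{MN/\ln N}\big\}\le e^{-y}.$$

Thus $Z=(Q-5.15\sqrt{MN\ln N})_+/(2\sqrt{MN/\ln N})$ has $\mathrm E[2^Z]\le\mathrm E[e^Z]\le2$. Choose a table by Lemma 1. The event that start $0$ is fresh contributes $O(\sqrt T)$. On its complement the regret is at most $T$, and Lemma 2 applies with $m=s$. ∎

### C. Regret of the Proposed Policy

*Proof of Theorem 2:* At most $N-1$ future slots are taken when a probe is booked. Therefore

$$e^{(1-\epsilon)\gamma}z_{n,k}\le z_{n,k+1}\le z_{n,k}e^{g_{n,k}U_{n,k}}+N\le(N+8)z_{n,k}.\tag{5}$$

First fix the reward sequence and use random coins. Let $m_{n,k}$ be the conditional mean of $x_n(z_{n,k+1})$ given the coins before slot $z_{n,k}$. It is defined for all values of those coins by integrating over the coin of that slot. Let $F_t$ be the event that, for some $n$ and $k$, we have $t=(N+8)z_{n,k}$ and one of the sums

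$$\sum_{i=1}^k\big(x_n(z_{n,i+1})-m_{n,i}\big),\qquad\sum_{i=1}^k(U_{n,i}-1)\tag{6}$$

exceeds $k^{3/4}$ in absolute value. By (5), $F_t$ is determined by the rewards and coins up to slot $t$.

We check (3). By (5), $t\ge T$ forces $k\ge k_T=\ln T/\ln(N+8)-1$. Only $O(\ln\ln T)$ probes fall in the first $\lceil\ln^3T\rceil$ slots. For large $T$, their terms contribute at most $k^{3/4}/2$ to each sum. The other terms are martingale differences bounded by one. Azuma's inequality bounds the left side of (3) by

$$4N\sum_{k\ge k_T}e^{-\sqrt k/8},$$

which is less than $1/\ln T$ for large $T$.

Now take a table given by Theorem 1 and a noisy stationary ergodic process. Almost surely both sums in (6) are $o(k)$. Writing $z=z_{n,k}$ and $g=g_{n,k}$, we have

$$m_{n,k}=\frac1{2\epsilon g}\int_{ze^{(1-\epsilon)g}}^{ze^{(1+\epsilon)g}}x_n(\lceil v\rceil)\,\frac{dv}{v}+O(1/z).$$

The error term covers the chance, at most $N/(2\epsilon\gamma z)$, of drawing a booked slot. Birkhoff's theorem gives $\int_0^v(x_n(\lceil u\rceil)-\mu_n)\,du=o(v)$. Integration by parts then gives $m_{n,k}\to\mu_n$, uniformly over $g\in[\gamma,1]$. With the first sum in (6), this proves $\bar x_n\to\mu_n$. Step 3 therefore eventually selects only optimal bands, which proves (a).

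It follows that $g_{n,k}\to g_n$. Also

$$\ln(z_{n,k+1}/z_{n,k})=g_{n,k}U_{n,k}+O(1/z_{n,k}),$$

which proves (b). Summing and using the second sum in (6) gives $\ln z_{n,k}\sim g_nk$. Hence $T_n(t)\sim\ln t/g_n$ for each suboptimal band, which proves (c). ∎

## VI. SENSING A SINGLE BAND

The policy above receives an observation in every slot. Suppose now that there is one band $x(t)\in\mathcal R$ and that nothing is observed between probes. A *sensing rule* fixes $z_1$ and chooses $z_{k+1}>z_k$ as a function of $x(z_1),\dots,x(z_k)$. It is *consistent* on a process if

$$\frac1K\sum_{k=1}^Kx(z_k)\to\mathrm E[x(1)]\quad\text{almost surely}.$$

Mixing is meant in the sense of ergodic theory, with no rate assumed.

**Theorem 3.** *(a) For every $G:\mathbb N\to\mathbb N$ there is a sensing rule that always has $z_{k+1}\ge G(z_k)$ and is consistent on every stationary mixing process of positive entropy rate.*

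*(b) For every sequence $\delta_k\in(0,1/2]$ tending to zero there is a sensing rule that always has $z_{k+1}\ge(1+\delta_k)z_k$ and is consistent on every stationary ergodic process of positive entropy rate.*

There may now be too few observations to give nearby runs different signatures. We instead restrict each probe to a short menu of times, so that little unpredictability is needed to choose from it.

### A. Menus

A *bounded stationary function* $f(t)$ is a fixed bounded measurable function of the process shifted by $t$. For a finite multiset $V$ of times, $Vf$ is the average of $f$ over $V$. For a distribution $\nu$ on the integers, $\nu f$ is the corresponding weighted average.

**Lemma 3.** *In either case of Theorem 3 there are finite sets of times $W_1<W_2<\cdots$ such that any choices $z_k\in W_k$ satisfy the growth condition. There are also multisets $V_k\subset W_k$ of size $O(k^5)$, points $y_k\in W_k$, and a set $\mathcal P\subset\mathbb N$ of density zero containing the squares, with the following properties. For every process in the relevant class and every bounded stationary function $f$,*

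$$\frac1K\sum_{k\le K}V_kf\to\mathrm Ef\quad\text{almost surely},\tag{7}$$

$$\frac1{P_K}\sum_{k\in\mathcal P,\,k\le K}f(y_k)\to\mathrm Ef\quad\text{in }L^2,\tag{8}$$

*where $P_K=|\mathcal P\cap[1,K]|$.*

*Proof:* We first construct distributions $\nu_k$, with supports $W_k$, that satisfy (7) in place of $V_k$.

*Case (a).* Let $b_0=b_1=1$. Let $\nu_k$ be the law of $b_k+\sum_{i=0}^{k-1}\xi_ib_i$, where the $\xi_i$ are independent and uniform on $\{0,\dots,k!-1\}$. Choose $b_{k+1}$ larger than $z$ and $G(z)$ for every $z\in W_k$.

Lindenstrauss's theorem [18] states that, for an ergodic action of a countable abelian group, averages of an integrable function over a Følner sequence $\Phi_k$ converge almost surely to its mean, provided $|\bigcup_{l<k}(\Phi_k-\Phi_l)|=O(|\Phi_k|)$. Let the basis vector $e_i$ of $\bigoplus_{i\ge0}\mathbb Z$ act as the shift by $b_i$. The action is ergodic because $b_0=1$. The boxes

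$$\Phi_k=e_k+\Big\{\sum_{i<k}\xi_ie_i:0\le\xi_i<k!\Big\}$$

form a Følner sequence. The union above has at most $(k!+(k-1)!)^k\le e|\Phi_k|$ elements. Thus $\nu_kf\to\mathrm Ef$ almost surely.

*Case (b).* Let $b_1=1$, $L_0=0$, and

$$L_k=\max\{L_{k-1}+1,\lceil2\delta_kb_k\rceil\},\qquad b_{k+1}=b_k+2L_k.$$

Let $\nu_k$ be uniform on the integers in $[b_k,b_k+L_k)$. Consecutive times have ratio at least $(b_k+2L_k)/(b_k+L_k)\ge1+\delta_k$. We have $b_{k+1}\ge k^2$ and $L_k\le k+\max_{i\le k}2\delta_ib_i$. Hence $L_k/b_k\to0$ and $\ln b_k=o(k)$.

By ergodicity we can write $f(t)-\mathrm Ef=h(t+1)-h(t)+f'(t)$, with $h$ bounded and $\mathrm E|f'|$ arbitrarily small. The $\nu_k$-average of the $h$ terms tends to zero. The weight equal to $1/L_k$ on $[b_k,b_{k+1})$ is nonincreasing, dominates $\sum_k\nu_k$, and has mass $2K$ before $b_{K+1}$. Summation by parts and Birkhoff's theorem give

$$\limsup_K\frac1K\sum_{k\le K}\nu_k|f'|\le2\mathrm E|f'|.$$

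This proves (7) for $\nu_k$.

*Menus.* In both cases $\nu_k$ is the law of $b_k+\sum_{i=1}^d\xi_ic_i$, with $0\le\xi_i<L$, $d\le k$ and $\ln L=O(k^2)$. Let $V_k$ consist of $M$ independent draws from $\nu_k$. Up to a factor of modulus one, the difference of the Fourier transforms $\hat V_k(\theta)-\hat\nu_k(\theta)$ is a function of $(\theta c_i)_i\in(\mathbb R/\mathbb Z)^d$. This function is $4\pi dL$-Lipschitz in the maximum norm.

It therefore suffices to bound it by $1/(2k)$ on a grid of at most $(27dLk)^d$ points. At each point, Hoeffding's inequality bounds the failure probability by $4e^{-M/(16k^2)}$. So some choice with $M=O(k^5)$ has $\sup_\theta|\hat V_k-\hat\nu_k|\le1/k$. By the spectral theorem,

$$\sum_k\mathrm E|V_kf-\nu_kf|^2\le\mathrm E[f^2]\sum_kk^{-2}<\infty.$$

Thus $V_kf-\nu_kf\to0$ almost surely, and (7) follows.

*The points $y_k$.* In case (a), let $\mathcal P$ be the squares and choose $y_k$ arbitrarily. Mixing makes the covariances of $f$ tend to zero, which gives (8).

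In case (b), $\ln b_{K+1}=o(K)$ allows us to choose $\mathcal P$ with $P_K/\ln b_{K+1}\to\infty$. Draw the $y_k$ independently from $\nu_k$. Apply Hoeffding's inequality on a grid of $b_{K+1}^2$ frequencies, and then the Borel–Cantelli lemma. Almost surely the Fourier transform of the average in (8) differs uniformly from that of $P_K^{-1}\sum_{k\in\mathcal P,k\le K}\nu_k$ by

$$O\Big(\sqrt{\ln b_{K+1}/P_K}+1/b_{K+1}\Big)\to0.$$

Fix such a draw. The mean ergodic theorem gives $\nu_kf\to\mathrm Ef$ in $L^2$, and the spectral theorem then gives (8). ∎

### B. The Sensing Rule

Divide the indices into blocks $B_j=(2^j,2^{j+1}]$. The *seed* $\sigma_j$ of block $j$ is the string of the first $\lambda_j=2^{\lfloor j/2\rfloor}$ observations. A table for block $j$ assigns an item $h(\sigma,k)\in V_k$ to each $\sigma\in\mathcal R^{\lambda_j}$ and $k\in B_j$.

The menus of the block contain $D_j=O(2^{6j})$ items in total. For a $\{0,1\}$-valued function $f$ on these items, call $\sigma$ *bad for $f$* if

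$$\max_{K\in B_j}\Big|\sum_{2^j<k\le K}\big(f(h(\sigma,k))-V_kf\big)\Big|>2^j/j.$$

Choose the entries independently and uniformly. By the maximal form of Hoeffding's inequality, each seed is bad for a given $f$ with probability at most $q_j=2\exp(-2^{j+1}/j^2)$, independently across seeds. There is a $j_0$ such that $|\mathcal R|^{\lambda_j}q_j\le1/4$ for $j\ge j_0$. The probability that some $f$ has $D_j$ bad seeds is then at most $2^{D_j}4^{-D_j}<1$.

For each $j\ge j_0$, fix a table in which every $f$ has fewer than $D_j$ bad seeds. The rule takes $z_k=y_k$ if $k\in\mathcal P$ or $k\le2^{j_0}$. For all other $k\in B_j$ it takes $z_k=h(\sigma_j,k)$.

### C. Consistency

*Proof of Theorem 3:* Let $\mathcal G_t$ be the $\sigma$-field generated by $x(t),x(t+1),\dots$. The entropy rate is unchanged by time reversal. Hence, for some $\eta>0$, the stationary function

$$v(t)=\mathbf 1\big\{\max_c\mathrm P\{x(t)=c\mid\mathcal G_{t+1}\}\le e^{-\eta}\big\}$$

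has mean $\kappa>0$. For fixed times $t_1<\dots<t_\lambda<t$ and fixed symbols $c_i$,

$$\mathrm E\Big[\prod_{i=1}^\lambda e^{\eta v(t_i)}\mathbf 1\{x(t_i)=c_i\}\ \Big|\ \mathcal G_t\Big]\le1.\tag{9}$$

To see this, condition successively on $\mathcal G_{t_1+1},\dots,\mathcal G_{t_\lambda+1}$. Each step removes the earliest remaining factor.

Call a seed of block $j$ *bad* if it is bad for the realized values of $v$ or of one of the functions $\mathbf 1\{x(t)=c\}$, $c\in\mathcal R$. There are at most $(|\mathcal R|+1)D_j$ bad seeds. Their set is $\mathcal G_t$-measurable for $t=\min W_{2^j+1}$. Let

$$S_j=\Big\{\sum_{k\le\lambda_j}v(z_k)\ge j^2\Big\}.$$

Each string $\sigma$ determines the times at which the rule would observe it, and these times precede $t$. By (9), $\mathrm P\{\sigma_j=\sigma,\ S_j\mid\mathcal G_t\}\le e^{-\eta j^2}$. Summing over the bad seeds gives

$$\mathrm P\{\sigma_j\text{ is bad},\ S_j\}\le(|\mathcal R|+1)D_je^{-\eta j^2}.$$

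This is summable. So almost surely, for all large $j$, the event $S_j$ implies that $\sigma_j$ is not bad.

If $j$ is large and $\sigma_j$ is not bad, then (7) and the zero density of $\mathcal P$ give

$$\sum_{k\in B_j}v(z_k)\ge\kappa2^{j-1}\ge(2j+3)^2.$$

The observations of block $j$ belong to the seeds of blocks $2j+2$ and $2j+3$. Hence, almost surely, for all large $j$,

$$S_j\ \Longrightarrow\ S_{2j+2}\cap S_{2j+3}.\tag{10}$$

It remains to start this induction. By (8), and because $\mathcal P$ contains the squares, the event

$$\sum_{k\in\mathcal P,\,k\le\lambda_J}v(y_k)\ge(2J+1)^2$$

has probability tending to one. It therefore occurs for infinitely many $J$ almost surely. It implies $S_j$ for $J\le j\le2J+1$. Taking such a $J$ large enough and applying (10) gives $S_j$ for all $j\ge J$.

Thus only finitely many $\sigma_j$ are bad. Since $\sum_{i\le j}2^i/i=o(2^j)$ and $\mathcal P$ has density zero, (7) shows that each symbol $c$ has limiting frequency $\mathrm P\{x(1)=c\}$ among the samples. The rule is consistent. ∎

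## VII. COUNTEREXAMPLES

The following construction uses the classical nested-interval argument for lacunary sequences, as in [10].

**Theorem 4.** *Let $S$ be an increasing sequence of positive integers with consecutive ratios at least $q>1$, and let $0<\alpha<1$. There is a binary stationary ergodic process, with positive entropy rate and mean at least $1-\alpha$, that vanishes on all of $S$ with positive probability.*

*Proof:* Extend $S$ if it is finite. For large $Q$, split it into $d=\lceil\ln Q/\ln q\rceil$ subsequences, each with ratios at least $Q$. Put $\beta=2/Q$, and take $Q$ so large that $4\beta d\le\alpha/2$. Write $\|\cdot\|$ for the distance to the nearest integer.

Let $s<s'$ be consecutive terms of one subsequence. Each interval of $\{\theta:\|\theta s\|\le\beta\}$ has length at least $4/s'$. It therefore contains two intervals of $\{\theta:\|\theta s'\|\le\beta\}$. So uncountably many $\theta$ satisfy $\|\theta s\|\le\beta$ along the whole subsequence. Choose one such $\theta_i$ for each subsequence, with $1,\theta_1,\dots,\theta_d$ rationally independent.

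Let $u$ be uniform on $(\mathbb R/\mathbb Z)^d$. Independently, let $\xi(t)$ be i.i.d. Bernoulli with mean $1-\alpha/2$. Set

$$x(t)=\xi(t)\,\mathbf 1\{\|u_i+t\theta_i\|>2\beta\text{ for all }i\}.$$

This is a factor of the product of an ergodic rotation and a Bernoulli shift, so it is ergodic. Its mean is at least $1-\alpha$. Its entropy rate is positive even conditionally on $u$. With probability $(2\beta)^d$ we have $\|u_i\|\le\beta$ for all $i$, and then $x$ vanishes on $S$. ∎

For a sensing rule with ratios at least $q>1$, let $S$ be its times when every observation is zero. By Theorem 4, the rule is inconsistent on an ergodic binary band of positive entropy. Thus, for binary rewards and nonincreasing $\delta_k$, the condition $\delta_k\to0$ in Theorem 3(b) is necessary and sufficient. It also follows that ergodicity cannot replace mixing in Theorem 3(a).

Next take two bands, with $x_1\equiv1/2$. Consider any deterministic policy whose sensing times of band 2 have ratios at least $q>1$ when $x_2\equiv0$. This includes the policy of [1], with $q=e^{1/4}$, and the policy of Section IV with any table. Let $x_2$ be the process of Theorem 4 for these times, with $\alpha<1/2$.

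Band 2 is now the better band, yet with positive probability the policy never sees it pay. Its expected regret is linear. Hence the noise assumption in Theorems 1 and 2 cannot be weakened to positive entropy of the joint process, or of the best band.

## VIII. CONCLUSIONS

For finitely valued rewards, stationarity, ergodicity and any positive amount of noise allow a deterministic policy to inherit the guarantees of a randomized one that satisfy (3). In particular, exponentially spaced sensing works without a Markov model or a mixing assumption. For an isolated ergodic band of positive entropy, exponential growth is exactly where deterministic sensing fails. If the band is also mixing, there is no limit on the growth.

The tables are not explicit, and no claim is made about computational cost. The logarithmic regret bound is asymptotic and almost sure, and it concerns a variant of the policy of [1]. Whether Theorem 3 holds without the entropy assumption remains open.
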